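# How Many Observational Studies Identify the Probabilities of Causation?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many observational studies of one population must be added to experimental data before the bounds on nonbinary probabilities of causation can collapse to points. Each study may be confounded in its own way, and the analyst knows nothing about how treatments were chosen. For populations in which every response type occurs, we prove that a joint probability of $k$ hypothetical terms requires exactly $k-1$ studies. With $m$ treatments and $n$ outcomes, we prove that the least number of studies that can identify all probabilities of causation is
$$(1+o(1))\,\frac{n^{m+1}}{(n-1)^2\,m}$$
as $m\to\infty$, uniformly in $n$. Asymptotically, revealing the selection mechanisms to the analyst could save at most a factor of four.

## Introduction

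Probabilities of causation describe how one individual would respond to several treatments, and they are used in unit selection and personalized medicine. Experiments generally only bound them. An observational study can narrow the bounds, because people's choices carry information about their responses. In the binary case, one study can even narrow them to a point (Mueller and Pearl 2023).

As an illustration, suppose that three antibiotics are available for an infection. A health agency wants the fraction of patients whom only the third would cure. It has a randomized trial and the records of several hospitals that serve the same population. The hospitals prescribe differently, for reasons that were not recorded. Could these data determine the fraction? How many hospitals would it take? How many would it take to determine every such fraction?

Pearl (1999) defined the binary probabilities of causation, and Tian and Pearl (2000) found their sharp bounds. Li and Pearl (2024) bounded the nonbinary versions, which they classified by the number of hypothetical terms. Shu, Wang, and Li (2025) gave closed-form bounds, and Shu and Li (2026) proved them sharp. These results concern one observational study. Zaffalon et al. (2023) and Sani and Mastakouri (2023) tightened bounds by merging datasets. Song et al. (2024) characterized the counterfactual distributions compatible with a categorical instrument, whose levels can be regarded as separate studies.

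Point identification is known under additional assumptions. These include restrictions on the response types (Koch and Imai 2026), a known selection rule with varying prices (Heckman and Honoré 1990), and cross-world invariance between trials (Wu and Mao 2025).

To our knowledge, none of this work asks how many studies are needed when no such assumption is made. We answer exactly for one probability of causation, and with the sharp asymptotic constant for all of them together.

## Preliminaries

Let the treatment $X$ take values in $[m]=\{1,\dots,m\}$ and the effect $Y$ take values in $[n]$, where $m,n\ge2$. Write $Y_x$ for the outcome under treatment $x$. The *response type* is $R=(Y_1,\dots,Y_m)\in\Omega=[n]^m$, and the observed outcome is $Y=R_X$.

A *population* is a distribution $\mu$ of $R$. It is *positive* if $\mu_{\min}=\min_r\mu(r)>0$. The experimental data are the marginals $P(Y_x=y)$, and they are always available. All data are exact distributions.

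**Definition 1 (Observational study).** Study $s$ has a mechanism $\pi_s(x\mid r)$, the probability that type $r$ receives treatment $x$. It reports only
$$P_s(x,y)=\sum_{r:\,r_x=y}\mu(r)\,\pi_s(x\mid r).$$

**Definition 2 (Identification).** A population $\nu$ is *compatible* with the data if it has the experimental marginals and each $P_s$ can be generated from $\nu$ by some mechanism. A quantity is *identified* if it has the same value for all compatible populations and generating mechanisms.

Thus, even when we construct particular mechanisms, the analyst may not assume them. The reported tables must exclude every other value on their own.

**Definition 3 (Priority rule).** A priority rule is given by an ordering of the $mn$ pairs $(x,y)$. Type $r$ receives the treatment of the first pair with $r_x=y$.

A *box* is a nonempty product $B=B_1\times\dots\times B_m\subseteq\Omega$. Put
$$U_s(B)=\sum_{x=1}^m\sum_{y\in B_x}P_s(x,y).$$
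We use Theorem 1 of Song et al. (2024) with a single instrument level. It states that $P_s$ can be generated from $\nu$ if and only if
$$\nu(B)\le U_s(B)\quad\text{for every box }B. \tag{1}$$

We treat one probability of causation first and all of them second. Proofs are deferred to the appendix.

## Identifying a Single Probability of Causation

Fix $2\le k\le m$ and outcomes $a_1,\dots,a_k$. After relabeling the treatments, the probability of causation with $k$ hypothetical terms is
$$\theta=P(Y_1=a_1,\dots,Y_k=a_k).$$
Define the boxes $G_s=\{r:r_x=a_x\text{ for all }x\le s\}$ and, for $2\le s\le k$, $F_s=G_{s-1}\setminus G_s$.

**Theorem 4.** *Any $k-1$ studies, numbered $s=2,\dots,k$, give the bounds*
$$P(Y_1=a_1)-\sum_{s=2}^kU_s(F_s)\ \le\ \theta\ \le\ U_k(G_k).$$
*Suppose that in each study $s$, all but a fraction $\varepsilon$ of the population follow this rule: take the first $x<s$ with $Y_x\ne a_x$, and take $s$ if there is none. Then the bounds differ by at most $k\varepsilon$. In particular, $\theta$ is identified when $\varepsilon=0$.*

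**Theorem 5.** *Suppose there are at most $k-2$ studies, with arbitrary mechanisms. Then some compatible population $\nu$ satisfies*
$$\nu(G_k)=\theta-\mu_{\min}/2.$$

Hence, in every positive population, the least number of studies that can identify $\theta$ is exactly $k-1$, whatever $m$ and $n$ are. With one observational study, which is the setting of Li and Pearl, the sharp bounds in a positive population can collapse for two hypothetical terms and never for three or more.

## Identifying All Probabilities of Causation

For a positive population $\mu$, let $N(m,n)$ be the least number of studies for which some mechanisms identify $\mu$. Lemma 9 in the appendix shows that this number does not depend on $\mu$. It also shows that mechanisms which identify one positive population identify every population, positive or not.

**Theorem 6.** *For all $m,n\ge2$,*
$$\max_{2\le k\le m}\ \frac{\sum_{j=k}^m\binom mj(n-1)^j}{m(n-1)-k+1}\ \le\ N(m,n)\ \le\ n^{m-1}-1 .$$

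For example, $N(2,2)=1$, $N(2,3)=2$, and $4\le N(3,3)\le8$. For large $m$, the two sides differ by a factor of order $m$. Our main result closes this gap.

**Theorem 7.** *As $m\to\infty$, uniformly in $n\ge2$,*
$$N(m,n)=(1+o(1))\,\frac{n^{m+1}}{(n-1)^2\,m}.$$
*This asymptotic count is achieved by priority rules that depend only on $m$ and $n$. They identify every population, and also the joint distribution of $(R,X,Y)$ in each study. Moreover, $N(m,n)=\Theta(n^{m-1}/m)$ for all $m,n\ge2$, with absolute constants.*

These rules therefore identify all eight forms considered by Li and Pearl, with the factual terms taken from any one of the studies. For a binary effect, the theorem reads $N(m,2)\sim2^{m+1}/m$.

The constant has a simple origin. Almost all of the $n^m$ dimensions of $\mu$ are interactions among roughly $m(1-1/n)$ potential outcomes. One study supplies at most about $m(n-1)^2/n$ independent binding constraints on such interactions. The difficult part is to construct studies that waste almost none of this allowance.

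With fewer studies, the bounds cannot even be made arbitrarily narrow.

**Theorem 8.** *Suppose $\mu$ is positive and there are fewer than $N(m,n)$ studies, with arbitrary mechanisms. Then for some type $r$, the sharp bounds on $P(R=r)$ differ by at least $\mu_{\min}/(mn^m)$.*

## Example

### Choice of Antibiotic

We return to the three antibiotics, writing $1$ for cured and $0$ for not cured. The agency wants $\theta=P(Y_1=0,Y_2=0,Y_3=1)$. The trial gives cure rates of $0.50$, $0.55$, and $0.60$. Two hospitals report the following hypothetical data.

| Cured / not cured | Drug 1 | Drug 2 | Drug 3 |
|---|---|---|---|
| Hospital A | 0.50 / 0 | 0.25 / 0.25 | 0 / 0 |
| Hospital B | 0.50 / 0 | 0.25 / 0 | 0.20 / 0.05 |

With the trial and Hospital A, the sharp bounds of Shu and Li (2026) are $0\le\theta\le0.25$. With the trial and Hospital B, they are $0\le\theta\le0.20$. Neither analysis shows that any patient needs the third drug, and intersecting the two intervals does not help.

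Now apply Theorem 4 with A as study $2$ and B as study $3$:
$$0.50-0.25-0.05\ \le\ \theta\ \le\ 0.20 .$$
Exactly one patient in five can be cured only by the third drug.

Such tables arise if both hospitals use an unrecorded susceptibility test to choose the first effective drug, and Hospital A does not stock the third. The agency reaches its conclusion without knowing this.

## Discussion

We comment on two consequences of the theorems and on their limits.

First, ignorance of the mechanisms costs few additional studies. If the mechanisms were known, the experiments would give $1+m(n-1)$ independent linear equations for $\mu$, and each study would add at most $mn-1$. A positive population would still require at least
$$\frac{n^m-1-m(n-1)}{mn-1}=(1+o(1))\frac{n^{m-1}}m$$
studies. By Theorem 7, unknown mechanisms cost at most a factor of $(1+o(1))\,n^2/(n-1)^2$.

Second, an instrument that is independent of $R$ and has no direct effect provides one study per level. A level at which everyone takes $x$ reproduces an experimental arm. The least number of instrument levels that can identify a positive population without experiments therefore lies between $N(m,n)$ and $N(m,n)+m$. It has the same asymptotics.

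Third, our lower bounds hold for all mechanisms, whereas our upper bounds describe the best case. They use strong selection on potential outcomes, and typical studies need not attain them. All studies must share one population. The lower bounds also require positivity, which assumptions such as monotonicity violate.

Finally, the error term in our proof of Theorem 7 decays slowly. We do not determine the constant when $m$ is fixed and $n\to\infty$. For $m=2$, Theorem 6 leaves the range from $(n-1)^2/(2n-3)$ to $n-1$.

## Conclusion

Confounded studies can identify nonbinary probabilities of causation without any assumption by the analyst about treatment selection. In a positive population, a joint probability of $k$ hypothetical terms takes $k-1$ studies. All probabilities of causation together take asymptotically $n^{m+1}/((n-1)^2m)$.

## Appendix

### Proof of Theorems

Write $1_B$ for the indicator of a set and $e_r$ for the indicator of a point. A *chain* is a family of boxes totally ordered by inclusion.

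Call a box $B$ *tight* for a mechanism if every type $r\notin B$ receives only treatments $x$ with $r_x\notin B_x$. By Definition 1,
$$U_s(B)-\mu(B)=\sum_{r\notin B}\mu(r)\sum_{x:\,r_x\in B_x}\pi_s(x\mid r). \tag{2}$$
So $U_s(B)=\mu(B)$ for tight boxes. If $\mu$ is positive, equality holds for no other box.

Let $\mathcal K$ be the cone of all $\delta\in\mathbb R^\Omega$ whose one-dimensional marginals vanish and that satisfy $\delta(B)\le0$ for every box tight in some study. This cone depends only on the mechanisms.

**Lemma 9.** *If $\mathcal K=\{0\}$, the mechanisms identify every population. Otherwise they identify no positive population.*

*Proof.* If $\nu$ is compatible, then $\nu-\mu\in\mathcal K$ by (1) and (2). Conversely, let $\mu$ be positive and $0\ne\delta\in\mathcal K$. For small $\varepsilon>0$, the vector $\mu+\varepsilon\delta$ is a distribution with the correct marginals. It satisfies (1) on tight boxes because $\delta\in\mathcal K$. It satisfies (1) on the other boxes because $\mu$ does so strictly. ∎

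**Lemma 10.** *(a) For every chain, some priority rule makes all its boxes tight.*

*(b) For every mechanism, the indicators of its tight boxes lie in the span of the indicators of one chain.*

*Proof.* (a) Let $B^1\supseteq B^2\supseteq\cdots$ be the chain. List the pairs $(x,y)$ with $y\notin B^1_x$ first, then the new pairs with $y\notin B^2_x$, and so on. Put all remaining pairs last. A type outside $B^j$ matches a pair in the first $j$ batches, and every such pair has $y\notin B^j_x$.

(b) This is the usual uncrossing argument. Let $B$ and $B'$ be tight. A type $r\in\prod_x(B_x\cup B'_x)$ receives some treatment $x$ with positive probability. Since $r_x$ lies in $B_x$ or $B'_x$, tightness gives $r\in B\cup B'$. Hence $B\cup B'=\prod_x(B_x\cup B'_x)$ is a box. It is tight by the definition, and so is $B\cap B'$ if nonempty.

The tight boxes, together with $\emptyset$, are thus closed under union and intersection. Take a maximal nested sequence $\emptyset=C_0\subset\dots\subset C_l=\Omega$ among them. For tight $B$, the set $C_{j-1}\cup(B\cap C_j)$ equals $C_{j-1}$ or $C_j$ by maximality. So $B$ is a union of differences $C_j\setminus C_{j-1}$. ∎

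#### Proof of Theorem 4

The box $G_1$ is the disjoint union of $F_2,\dots,F_k$ and $G_k$. Both bounds follow from (1), and their difference is
$$\sum_{s=2}^k\big(U_s(F_s)-\mu(F_s)\big)+\big(U_k(G_k)-\mu(G_k)\big).$$

Consider the stated rule for study $s$. A type outside $G_{s-1}$ receives some $x<s$ with $r_x\ne a_x$, and a type inside $G_{s-1}$ receives $s$. Therefore both $F_s$ and $G_s$ are tight for this rule. By (2), only individuals who depart from the rule contribute to the $k$ terms above. Each term is at most $\varepsilon$. ∎

#### Proof of Theorem 5

Extend $(a_1,\dots,a_k)$ to a type $a\in\Omega$. In each study, type $a$ receives at most one treatment with probability above $1/2$. There are at most $k-2$ studies, so some distinct $x,z\le k$ satisfy
$$\pi_s(x\mid a)\le\tfrac12\quad\text{and}\quad\pi_s(z\mid a)\le\tfrac12\qquad\text{for all }s.$$

Let $b$ be a type that differs from $a$ exactly at $x$ and $z$. Let $a^x$ be $a$ with coordinate $x$ changed to $b_x$, and define $a^z$ likewise. With $\varepsilon=\mu_{\min}/2$, put
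$$\nu=\mu+\varepsilon\,(e_{a^x}+e_{a^z}-e_a-e_b).$$
This distribution has the experimental marginals, and $\nu(G_k)=\theta-\varepsilon$.

Fix a study. Pair mass $\varepsilon$ of type $b$ with mass $\varepsilon$ of type $a$ so that no pair contains both a recipient of $x$ and a recipient of $z$. Partners can be chosen greedily, since type $a$ has mass at least $\varepsilon$ that does not receive $x$, and mass at least $\varepsilon$ that does not receive $z$.

In each pair, choose one of $x,z$ that neither member receives, and exchange their potential outcomes under that treatment. Their types become $a^x$ and $a^z$, while their treatments and observed outcomes stay the same. Hence $\nu$ generates the table of every study. ∎

#### Proof of Theorem 6

*Lower bound.* Fix $2\le k\le m$. Let $V\subseteq\mathbb R^\Omega$ be spanned by the functions of at most $k-1$ coordinates. Split each factor $\mathbb R^n$ into the constants and a complement of dimension $n-1$. This shows that
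$$\dim(\mathbb R^\Omega/V)=\sum_{j=k}^m\binom mj(n-1)^j.$$

If $\mathcal K=\{0\}$, then $V$ and the indicators of the tight boxes span $\mathbb R^\Omega$. Otherwise, a nonzero vector orthogonal to all of them would lie in $\mathcal K$.

A box with $1_B\notin V$ has at least $k$ factors different from $[n]$, so $m\le\sum_x|B_x|\le mn-k$. This sum strictly increases along a chain. By Lemma 10(b), each study contributes at most $m(n-1)-k+1$ dimensions modulo $V$. The lower bound follows.

*Upper bound.* Fix $z^0\in[n]^{m-1}$. For every other $z\in[n]^{m-1}$, use this rule: take the first $x<m$ with $Y_x\ne z_x$, and take $m$ if there is none. The rule makes every singleton $\{(z,y)\}$ tight.

Let $\delta\in\mathcal K$, so that $\delta(z,y)\le0$ whenever $z\ne z^0$. Given such a $z$, choose $x$ with $z_x\ne z^0_x$. On $\{r:r_x=z_x\}$, the values of $\delta$ are nonpositive and sum to zero. Thus $\delta(z,y)=0$. The marginal of coordinate $m$ then gives $\delta(z^0,y)=0$. ∎

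#### Proof of Theorem 7

Every $o(1)$ below is uniform in $n$.

*Lower bound.* Apply Theorem 6 with $k=\lceil m(1-1/n)-m^{2/3}\rceil$, which lies in $[2,m]$ for large $m$. By Chebyshev's inequality, the numerator is
$$n^m\,P\big(\mathrm{Bin}(m,1-1/n)\ge k\big)=(1-o(1))\,n^m.$$
The denominator is at most $m(n-1)^2/n+m^{2/3}+1=(1+o(1))\,m(n-1)^2/n$. This proves the lower bound.

The upper bound needs four lemmas. Let $L(m)$ be the least number of chains in $[n]^m$ whose indicators span $\mathbb R^{[n]^m}$. Tight boxes give only inequalities, and the first lemma turns them into equations.

**Lemma 11.** *For $1\le t<m$, some family of at most $n^{m-t}+n^tL(m-t)$ priority rules has $\mathcal K=\{0\}$.*

*Proof.* We apply Lemma 10(a). For each $r\in[n]^{m-t}$, use one rule that makes $[n]^t\times\{r\}$ tight. Next take $L(m-t)$ spanning chains in $[n]^{m-t}$. For each chain and each $z\in[n]^t$, use one rule that makes $\{z\}\times B$ tight for all $B$ in the chain.

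Let $\delta\in\mathcal K$. The numbers $\delta([n]^t\times\{r\})$ are nonpositive and sum to zero, so they vanish. For each $B$ in a spanning chain, the nonpositive numbers $\delta(\{z\}\times B)$ therefore sum to zero over $z$, so they vanish too. Each $\delta(z,\cdot)$ is then orthogonal to a spanning set, and $\delta=0$. ∎

The second lemma provides a small block of coordinates that will serve as a counter.

**Lemma 12.** *The space $\mathbb R^{[n]^t}$ has a basis of box indicators that can be partitioned into at most $2n^t/\sqrt t$ chains, each with at most $t+1$ boxes.*

*Proof.* The indicators of the boxes $\prod_i\{1,\dots,z_i\}$, $z\in[n]^t$, form a basis by triangularity. Partition $[n]$ into blocks $\{1,2\},\{3,4\},\dots$, with a final singleton if $n$ is odd.

A product of $t$ blocks, of which $j$ are pairs, indexes a Boolean lattice of $2^j$ boxes. This lattice splits into $\binom j{\lfloor j/2\rfloor}\le2^j/\sqrt{j+1}$ chains (de Bruijn et al. 1951), each with at most $j+1$ boxes.

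The total number of chains is therefore at most $n^t\,\mathbb E(J+1)^{-1/2}$, where $J\sim\mathrm{Bin}(t,\rho)$ and $\rho\ge2/3$ is the fraction of paired values. The claim follows from Jensen's inequality and $\mathbb E(J+1)^{-1}\le1/((t+1)\rho)$. ∎

We next describe how boxes will grow in one coordinate. A *frame* is a tuple $A=(A_1,\dots,A_n)$ of subsets of $[n]$ whose indicators form a basis of $\mathbb R^n$. Its indices are called *labels*. Given an order on the labels, the *lead* of a nonzero vector is the largest label with a nonzero coefficient in this basis.

Let $A$ and $A'$ be frames with $A_c\subseteq A'_c$ for all $c$. An *$(h,q)$-stage* from $A$ to $A'$ consists of an order on the labels and injections $d_c:A'_c\setminus A_c\to[n]\setminus\{c\}$. They must satisfy the following conditions, with leads taken in the frame $A$.

- **(S1)** If $A_c\subseteq E\subseteq A'_c$, then $1_E$ has lead $c$.
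- **(S2)** If also $y\in A'_c\setminus E$, then some linear combination of $1_E$ and $1_{E\cup\{y\}}$ has lead $d_c(y)$.
- **(S3)** Exactly $h$ of the maps $d_c$ have nonempty image. These images all equal one set $D$ of size $q$.

An *$(H,h,q)$-schedule* is a sequence of $H$ such stages, each starting at the frame where the previous one ends.

**Lemma 13.** *(a) An $((n-1)^2,1,1)$-schedule exists for every $n\ge2$.*

*(b) A $(\gamma,\,g,\,(\gamma-1)(g-1))$-schedule exists whenever $\gamma,g\ge2$ and $\gamma g\le n$.*

*Proof.* (a) Suppose a frame has $|A_c|\ge2$, and let $\varphi$ be the dual basis functional for the label $c$. Since $\sum_{y\in A_c}\varphi(e_y)=1$, some $y\in A_c$ has $\varphi(e_y)\ne1$. Deleting this $y$ from $A_c$ leaves a frame.

Begin with the frame $[n],\,[n]\setminus\{2\},\dots,[n]\setminus\{n\}$, whose sets have total size $n+(n-1)^2$. Delete elements in this way until all sets are singletons, and then reverse the sequence. This gives $(n-1)^2$ steps, each adding one element $y$ to one set $A_c$.

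For such a step, make $c$ the largest label. Write $1_{A'_c}=\lambda1_{A_c}+v$, with $v$ in the span of the other basis vectors. We have $\lambda\ne0$ because $A'$ is a frame. We have $v\ne0$ because distinct nonempty sets have nonproportional indicators. Letting $d_c(y)$ be the lead of $v$ gives (S1)–(S3).

(b) Choose disjoint groups $\Gamma_1,\dots,\Gamma_\gamma\subseteq[n]$ of size $g$, and one *anchor* in each group. Start with $A_y=\{y,y^*\}$ if $y$ lies in a group with anchor $y^*$, and with $A_y=\{y\}$ otherwise. This is a frame.

Let $D_\tau$ consist of the non-anchors of all groups other than $\Gamma_\tau$. Stage $\tau$ adds $D_\tau$ to every $A_c$ with $c\in\Gamma_\tau$. At the start of every stage, each non-anchor $y$ of a group satisfies
$$e_y=1_{A_y}-1_{A_{y^*}}.$$

In stage $\tau$, order the labels so that $\Gamma_\tau$ is on top and each anchor is below the rest of its group. For $y\in D_\tau$, the vector $e_y$ has lead $y$ and involves no label in $\Gamma_\tau$. Hence the stage ends at a frame, and (S1)–(S3) hold with $d_c(y)=y$. ∎

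The last lemma is the main construction. Choosing objects at random and repairing what they miss is familiar from covering codes; see Cooper, Ellis, and Kahng (2002). That method normally wastes coverage, because most targets are hit many times. Here the counter turns repeated hits on one target into linearly independent vectors.

**Lemma 14.** *We have $L(m)\le(1+o(1))\,n^{m+1}/((n-1)^2m)$.*

*Proof.* Let $m$ be large.

**Step 1: parameters.** If $n\le m^{1/10}$, use the schedule of Lemma 13(a). Otherwise use Lemma 13(b) with $\gamma=\lfloor m^{1/20}\rfloor$ and $g=\lfloor n/\gamma\rfloor\ge\gamma$. In the second case, both $Hh=\gamma g$ and $q$ equal $(1-o(1))n$. In both cases,
$$H\le m^{1/5},\qquad p:=q/n\ge m^{-1/10},\qquad Hhq\ge(1-o(1))(n-1)^2. \tag{3}$$

Put $t=\lceil\sqrt m\rceil$, $M=m-t-1$, and $\eta=1/\log m$. We first work in $[n]^t\times[n]^M$ and save one coordinate for repairs.

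Take the basis of Lemma 12. Carry out Steps 2–4 separately for each of its chains $C_1\subset\dots\subset C_\ell$, using
$$T=\frac\ell H+(\log m)^4,\qquad \alpha=\frac{T}{(1-\eta)^2\,hpM}.$$
Since $T=O(\sqrt m)$, (3) gives $\alpha<1$. Split $\{1,\dots,\ell\}$ into consecutive, possibly empty intervals $I_1,\dots,I_H$, each of size at most $\lceil\ell/H\rceil\le T$.

**Step 2: random seeds.** Select each $\sigma\in[n]^M$ independently with probability $\alpha$, and call the selected vectors *seeds*.

Suppose stage $\tau$ goes from $A$ to $A'$ and has common image $D$. A *move* of $\sigma$ in this stage is a pair $(i,y)$ with $i\in[M]$ and $y\in A'_{\sigma_i}\setminus A_{\sigma_i}$. Its *target* is $\sigma$ with the entry $\sigma_i$ replaced by $d_{\sigma_i}(y)$.

For $u\in[n]^M$, let $Z(u)=|\{i:u_i\in D\}|$. By (S3) and $d_c(y)\ne c$, exactly $hZ(u)$ distinct vectors $\sigma$ have a move with target $u$ in this stage. Say that $u$ is *served* in stage $\tau$ if at least $T$ of these vectors are seeds.

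For uniformly random $u$, we have $Z(u)\sim\mathrm{Bin}(M,p)$. Given $u$ with $Z(u)\ge(1-\eta)pM$, the number of its seeds is binomial with mean at least $T/(1-\eta)$. Two applications of the Chernoff bound give
$$P(u\text{ is not served in stage }\tau)\le e^{-\eta^2pM/2}+e^{-\eta^2T/2}\le m^{-2}. \tag{4}$$

**Step 3: one chain per seed.** For each $u$ served in stage $\tau$, assign the *times* $j\in I_\tau$ to distinct stage-$\tau$ moves of seeds with target $u$. This is possible because $|I_\tau|\le T$. A move has only one target, so it receives at most one time.

For a seed $\sigma$, start with the box $E=\prod_{i=1}^MA_{\sigma_i}$, where $A$ is the first frame of the schedule. Performing the move $(i,y)$ means adding $y$ to the $i$th factor of $E$.

Go through the stages in order. In each stage, first perform the timed moves of $\sigma$ in nondecreasing order of time. For a move with time $j$, record the box $C_j\times E$ just before and just after the move. Then perform the untimed moves, recording nothing. The stage ends with $E=\prod_iA'_{\sigma_i}$, as the next stage requires.

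Both $C_j$ and $E$ only grow. So the recorded boxes of each seed form one chain.

**Step 4: independence.** Let $j\in I_\tau$, and let $u$ be served in stage $\tau$. Consider the move with time $j$ and target $u$. Its two recorded boxes differ in only one factor. By (S1) and (S2), some linear combination of their indicators equals
$$1_{C_j}\otimes v_1\otimes\dots\otimes v_M,\qquad\text{where each }v_i\text{ has lead }u_i\text{ in stage }\tau. \tag{5}$$

Expand $v_1\otimes\dots\otimes v_M$ in the tensor power of the starting frame of stage $\tau$. Its lexicographically largest index with a nonzero coefficient is $u$. For fixed $j$, the vectors (5) are therefore linearly independent.

**Step 5: counting and repair.** The vectors $1_{C_j}$, taken over all chains of Lemma 12, form a basis of $\mathbb R^{[n]^t}$. Hence all the vectors (5) together are linearly independent.

Let $Q$ be the total number of seeds. Let $\Delta$ be the codimension, in $\mathbb R^{[n]^{m-1}}$, of the span of the indicators of all recorded boxes. Then $\Delta$ is at most the number of pairs $(C_j,u)$ for which $u$ is not served in the stage that contains time $j$. By (4),
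$$\mathbb E\Delta\le n^{m-1}/m^2.$$

Summing $\alpha n^M$ over the chains of Lemma 12 gives
$$\mathbb EQ\le\frac{n^{M+t}}{(1-\eta)^2\,hpM}\left(\frac1H+\frac{2(\log m)^4}{\sqrt t}\right)=(1+o(1))\,\frac{n^m}{Hhq\,m}.$$
The last equality holds because $H(\log m)^4/\sqrt t\le m^{-1/20}(\log m)^4\to0$.

Now restore the last coordinate. For each constructed chain and each $y\in[n]$, take the chain of boxes $B\times\{y\}$. Also choose $\Delta$ points $r\in[n]^{m-1}$ whose indicators complete the span in $\mathbb R^{[n]^{m-1}}$. For each of them, take the single chain of boxes $\{r\}\times\{1,\dots,y\}$, $y\in[n]$.

These $nQ+\Delta$ chains span $\mathbb R^{[n]^m}$. Thus $L(m)\le n\,\mathbb EQ+\mathbb E\Delta$, and (3) gives the claim. ∎

*Upper bound.* Apply Lemma 11 with $t=\lceil\sqrt m\rceil$, and apply Lemma 14 to $L(m-t)$. The number of priority rules is at most
$$n^{m-t}+(1+o(1))\frac{n^{m+1}}{(n-1)^2(m-t)}=(1+o(1))\frac{n^{m+1}}{(n-1)^2\,m}.$$
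By Lemma 9, these rules identify every population.

*Factual terms.* Fix one of these studies, and consider any mechanism that generates its table from $\mu$. We show by induction along the priority list that it agrees almost surely with the rule.

At the pair $(x,y)$, the individuals who match an earlier pair have already been forced into earlier cells of the table. The entry $P_s(x,y)$ equals the entire mass of the remaining individuals with $r_x=y$. All of them must therefore receive $x$. So the distribution of $(R,X,Y)$ is identified.

*Absolute constants.* Since $P(\mathrm{Bin}(m,1-1/n)\ge2)\ge1/4$, Theorem 6 with $k=2$ gives $N(m,n)\ge n^{m-1}/(4m)$. An upper bound of the same order follows from the uniform asymptotics for large $m$, and from Theorem 6 for the remaining bounded range of $m$. ∎

#### Proof of Theorem 8

Let $\rho_s$ be a deterministic mechanism that gives each type a most likely treatment under $\pi_s$. Then
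$$\pi_s=\tfrac1m\rho_s+\big(1-\tfrac1m\big)\pi'_s$$
for some mechanism $\pi'_s$. There are fewer than $N(m,n)$ studies, so the cone $\mathcal K$ of the mechanisms $\rho_s$ contains a vector $\delta$ with $\|\delta\|_1=1$.

Put $\nu=\mu+\mu_{\min}\delta$. This is a distribution with the experimental marginals. By (2), a box that is not tight for $\rho_s$ has slack at least $\mu_{\min}$. By (1), $\nu$ can therefore generate the table that $\rho_s$ generates from $\mu$.

Mix that model, with weight $1/m$, with the model $(\mu,\pi'_s)$. The mixture generates $P_s$, and its population is $\mu+(\mu_{\min}/m)\delta$ for every $s$. This population is compatible with the data, and $|\delta(r)|\ge n^{-m}$ for some $r$. ∎

### Calculation in the Example

List the types in the order $000,001,010,011,100,101,110,111$. The data are generated by the positive population
$$\mu=(5,20,10,15,10,10,15,15)/100$$
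under the rules of Theorem 4 with $a=(0,0,1)$. The required quantities are
$$\begin{aligned}
U_A(F_2)&=P_A(1,0)+P_A(2,1)+P_A(3,0)+P_A(3,1)=0.25,\\
U_B(F_3)&=P_B(1,0)+P_B(2,0)+P_B(3,0)=0.05,\\
U_B(G_3)&=P_B(1,0)+P_B(2,0)+P_B(3,1)=0.20.
\end{aligned}$$

The following populations match the trial and show that either hospital alone permits $\theta=0$.

- For Hospital A, take $(25,0,0,25,5,15,10,20)/100$ with the same rule.
- For Hospital B, take $(5,0,10,35,15,25,10,0)/100$. Give drug 1 to everyone with $Y_1=1$. Give drug 3 to type $000$ and to mass $0.20$ of type $011$. Give drug 2 to everyone else.
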